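\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cadlag}{c\`adl\`ag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\tos}{\rightrightarrows}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Castaing representations with \cadlag\ functions and adapted \cadlag\ processes without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Perkki\"o and Trevi\~no-Aguilar gave a condition under which a closed convex-valued mapping from an interval to $\R^d$ is the image closure of its \cadlag\ selections. We show that the condition, stated there as necessary and sufficient, is only sufficient. We replace it by a condition on iterated left limits which is necessary and sufficient for arbitrary closed-valued mappings into a Polish space. For convex values in $\R^d$, exactly $d$ iterations are needed. The same condition, checked path by path, characterizes the optional closed-valued processes that have a Castaing representation with adapted \cadlag\ processes. Moreover, an optional closed-valued process has an adapted \cadlag\ selection as soon as almost all of its paths have \cadlag\ selections. An interchange rule for nonconvex integral functionals follows.
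\end{abstract}

\section{Introduction}
Michael's theorems \cite{mic56} represent an inner-semicontinuous mapping with nonempty closed convex values as the image closure of its continuous selections. Convexity can be dropped when the domain is zero-dimensional \cite{mic56b}, or when continuity is only required in a suitable finer topology \cite{bc92}. In stochastic optimization, the natural selections of a mapping $\Gamma$ on $[0,T]$ are the \cadlag\ ones. Writing $\D(\Gamma)$ for the set of these, one asks when
\begin{equation}\label{eq:rep}
\Gamma_t=\cl\{y(t)\mid y\in\D(\Gamma)\}\quad\text{for all }t\in[0,T].
\end{equation}

Perkki\"o and Trevi\~no-Aguilar \cite{pt} studied this question for closed convex values in $\R^d$. Their Theorem~2 states that \eqref{eq:rep} is equivalent to three conditions: inner-semicontinuity from the right, nonemptiness of the left limits $\vec\Gamma$, and condition \eqref{eq:PT} below, which excludes oscillation from the left. The last condition turns out not to be necessary, even for $d=1$ (Example~\ref{ex:PT}). Nor can it simply be omitted (Proposition~\ref{prop:sharp}).

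This article gives an exact criterion and extends it in two directions. First, the values may be arbitrary closed subsets of a Polish space. Second, the mapping may be random, and the selections are then adapted. For convex values in a separable Banach space, we also find the smallest set of times at which the representing selections of a deterministic or predictable mapping have to jump.

The deterministic criterion rests on classical tools. The \cadlag\ functions are the continuous functions on the split interval, and on this space we combine Michael's zero-dimensional construction with the derived mappings of Brown \cite{bro89}. The bound $d$ comes from a theorem of Brown, of which we include a short proof.

The adapted result needs a different idea. For convex values in $\R^d$, one can pick a measurable \cadlag\ selection and take its optional projection, as in the proof of \cite[Theorem~9]{ptb}; see also \cite{kp}. Without convexity, the projection is no longer a selection. There is no pathwise nonanticipative way of selecting either (Example~\ref{ex:causal}). We project instead countably many real processes, each of which detects the visits of the measurable selections to one open set. The sets on which these projections are positive then take the place of the open covers in Michael's construction.

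Section~\ref{sec:main} introduces the criterion and states the main results, Theorems~\ref{thm:det}, \ref{thm:adapted} and \ref{thm:jumps}. Necessity is proved in Section~\ref{sec:nec}. Section~\ref{sec:split} translates the criterion to the split interval, and Section~\ref{sec:suf} proves its sufficiency for deterministic mappings. Processes are treated in Section~\ref{sec:adapted} and the location of jumps in Section~\ref{sec:jumps}. The examples of Section~\ref{sec:ex} show that the results are sharp, and Section~\ref{sec:app} contains an interchange rule. A measurability lemma is left to the appendix.

\section{Notations and main theorems}\label{sec:main}
Let $T>0$, let $(Y,\rho)$ be a nonempty complete separable metric space, and let $\D$ be the set of \cadlag\ functions $y:[0,T]\to Y$. We put $\rho(x,\emptyset)=\infty$. Fix a countable base $\OO$ of nonempty open subsets of $Y$ with $Y\in\OO$. For $O\in\OO$ and $k\ge1$, the family
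\[
\OO_k(O):=\{O'\in\OO\mid O'\subset O,\ \diam O'\le 2^{-k}\}
\]
has union $O$. A set-valued mapping $\phi$ has \emph{full domain} if all its values are nonempty, and $\phi^{-1}(O)$ is the set of arguments at which $\phi$ meets $O$. For $t\in(0,T]$, let
\[
\vec\phi_t:=\liminf_{s\upuparrows t}\phi_s=\{x\in Y\mid \rho(x,\phi_s)\to0\text{ as }s\to t,\ s<t\},
\]
and define $\liminf_{s\downdownarrows t}\phi_s$ likewise. These sets are closed. A mapping $\Gamma:[0,T]\tos Y$ is \emph{$\tau_r$-isc}, that is, inner-semicontinuous in the Sorgenfrey topology, if $\Gamma_t\subset\liminf_{s\downdownarrows t}\Gamma_s$ for all $t<T$.

Assumption~1 of \cite{pt} asks that, for all $t\in(0,T]$ and all bounded open $O$,
\begin{equation}\label{eq:PT}
(t-\delta,t)\subset\Gamma^{-1}(O)\text{ for some }\delta>0\quad\Longrightarrow\quad \liminf_{s\upuparrows t}(\Gamma_s\cap O)\neq\emptyset.
\end{equation}
For use in examples, fix $0=t_0<t_1<\cdots$ converging to $T$, and call $B_n:=[t_n,t_{n+1})$ the $n$th \emph{block}.

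\begin{example}\label{ex:PT}
Let $\Gamma$ equal $[0,1]$ on even blocks, $[-1,0]$ on odd blocks and $\{0\}$ at $T$. If $t\in B_n$ and $x\in\Gamma_t$, then $x1_{B_n}\in\D(\Gamma)$, so \eqref{eq:rep} holds. However, \eqref{eq:PT} fails for $t=T$ and $O=\{x\mid 1/2<|x|<1\}$. Thus \cite[Proposition~3]{pt}, the necessity part of \cite[Theorem~2]{pt}, does not hold as stated. Its proof takes the supremum of the times up to which a selection can stay in $O$, and this supremum need not be attained.
\end{example}

The left limits of a \cadlag\ selection lie in $\vec\Gamma$, and they themselves form a left-continuous function. This suggests iterating the left limit. Define closed-valued mappings $\Lambda^\alpha$ on $(0,T]$ by
\[
\Lambda^0_t:=Y,\qquad
\Lambda^{\alpha+1}_t:=\vec\Gamma_t\cap\liminf_{s\upuparrows t}\Lambda^\alpha_s,\qquad
\Lambda^\alpha_t:=\bigcap_{\beta<\alpha}\Lambda^\beta_t\ \text{ for limit ordinals }\alpha.
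\]
The recursion is monotone and starts from $Y$, so $\Lambda^\alpha$ decreases with $\alpha$. Note that $\Lambda^1=\vec\Gamma$. Let $\Lambda_t$ be the intersection of the sets $\Lambda^\alpha_t$ over all countable $\alpha$.

\begin{definition}
The mapping $\Gamma$ satisfies \emph{condition $(A_\alpha)$} if
\[
\Lambda^\alpha_t\ne\emptyset\ \text{ for all }t\in(0,T],\qquad
\Gamma_t\subset\liminf_{s\downdownarrows t}\Lambda^\alpha_s\ \text{ for all }t\in[0,T).
\]
\end{definition}
Clearly $(A_\alpha)$ implies $(A_\beta)$ for $\beta\le\alpha$. Our first result is the deterministic criterion.

\begin{theorem}\label{thm:det}
Let $\Gamma:[0,T]\tos Y$ be closed-valued with full domain.
\begin{enumerate}
\item[(a)] The representation \eqref{eq:rep} holds if and only if $\Gamma$ is $\tau_r$-isc and satisfies $(A_\alpha)$ for every countable ordinal $\alpha$. In this case $\Lambda=\Lambda^\alpha$ for some countable $\alpha$, and there are $y^n\in\D(\Gamma)$ such that
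\begin{align}
\Gamma_t&=\cl\{y^n(t)\mid n\in\N\}&&\text{for all }t\in[0,T],\label{eq:cas}\\
\Lambda_t&=\cl\{y^n(t-)\mid n\in\N\}&&\text{for all }t\in(0,T].\label{eq:casleft}
\end{align}
\item[(b)] If $Y=\R^d$ and $\Gamma$ is convex-valued, then \eqref{eq:rep} holds if and only if $\Gamma$ is $\tau_r$-isc and satisfies $(A_d)$. In this case $\Lambda=\Lambda^d$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:sharp}, $(A_{d-1})$ is not enough in (b). No single countable $\alpha$ is enough in (a), even for finite subsets of $\R$ or for convex subsets of $\ell^2$.

Now let $(\Omega,\F,P)$ be a complete probability space with a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions. A \emph{closed-valued process} is a closed-valued mapping $\Gamma:\Omega\times[0,T]\tos Y$. It is \emph{optional} (\emph{predictable}) if $\Gamma^{-1}(O)$ is an optional (predictable) set for every open $O$. A \emph{selection} of $\Gamma$ is a process almost all of whose paths are selections, and $\Lambda$ is defined path by path. A process that satisfies \eqref{eq:cas} with adapted \cadlag\ $y^n$ is optional, so optionality is no restriction in part (b) of the next theorem.

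\begin{theorem}\label{thm:adapted}
Let $\Gamma$ be an optional closed-valued process.
\begin{enumerate}
\item[(a)] $\Gamma$ has an adapted \cadlag\ selection if and only if $\D(\Gamma(\omega))\neq\emptyset$ for almost every $\omega$.
\item[(b)] There are adapted \cadlag\ processes $y^n$ for which \eqref{eq:cas} holds almost surely if and only if almost every path of $\Gamma$ has full domain, is $\tau_r$-isc and satisfies $(A_\alpha)$ for every countable $\alpha$. In this case the $y^n$ can be chosen so that \eqref{eq:casleft} also holds almost surely.
\end{enumerate}
\end{theorem}

Under convexity, the jumps can be confined to the following subsets of $\Omega\times(0,T]$:
\[
J_0:=\{(\omega,t)\mid\Gamma_t(\omega)\not\subset\Lambda_t(\omega)\},\qquad
J_1:=\{(\omega,t)\mid\Gamma_t(\omega)\neq\Lambda_t(\omega)\}.
\]

\begin{theorem}\label{thm:jumps}
Let $Y$ be a separable Banach space, and let $\Gamma$ be an optional closed convex-valued process satisfying the conditions in Theorem~\ref{thm:adapted}(b). Then almost every section of $J_1$ is countable, and \eqref{eq:cas} holds almost surely with adapted \cadlag\ processes that are continuous outside $J_1$. If $\Gamma$ is predictable, in particular if it is deterministic, then $J_1$ can be replaced by $J_0$. No smaller set will do: on any path where \eqref{eq:cas} holds, some $y^n$ jumps at each point of $J_0$.
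\end{theorem}

\begin{remark}
Suppose that $\Gamma$ is $\tau_r$-isc, that $\vec\Gamma$ has full domain and that \eqref{eq:PT} holds. Whenever $\Gamma$ meets an open ball $O$ throughout an interval $(a,b)$, the mapping $\vec\Gamma$ then meets $\cl O$ throughout $(a,b]$. This gives $\Lambda^2=\Lambda^1$ and $(A_1)$, hence $\Lambda=\vec\Gamma$ and $(A_\alpha)$ for all $\alpha$. So Theorems~\ref{thm:det} and~\ref{thm:jumps} contain the sufficiency part of \cite[Theorem~2]{pt}, together with its statement on continuity.
\end{remark}

\section{Necessity of the conditions}\label{sec:nec}
\begin{proposition}\label{prop:nec}
Every $y\in\D(\Gamma)$ satisfies $y(t-)\in\Lambda^\alpha_t$ for all $\alpha$ and $t\in(0,T]$. If $\Gamma$ has full domain and \eqref{eq:rep} holds, then $\Gamma$ is $\tau_r$-isc and satisfies $(A_\alpha)$ for all $\alpha$.
\end{proposition}
\begin{proof}
Both $y(s)$ and $y(s-)$ tend to $y(t-)$ as $s\upuparrows t$, so the first claim follows by transfinite induction. In particular, $\Lambda^\alpha$ has full domain when $\D(\Gamma)\ne\emptyset$. Both $y(s)$ and $y(s-)$ tend to $y(t)$ as $s\downdownarrows t$. Hence $y(t)$ lies in the closed sets $\liminf_{s\downdownarrows t}\Gamma_s$ and $\liminf_{s\downdownarrows t}\Lambda^\alpha_s$. By \eqref{eq:rep}, these sets contain $\Gamma_t$.
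\end{proof}

\section{Inner-semicontinuity on the split interval}\label{sec:split}
The \emph{split interval} is the set
\[
\I:=[0,T]\cup\{t-\mid 0<t\le T\},
\]
where $t-$ is a new point placed immediately before $t$, with the order topology. We write $\langle p,q\rangle$ for closed order intervals in $\I$. The sets $\langle s,t-\rangle$ with $s<t$, together with $\{T\}$, form a base of clopen sets. The space $\I$ is compact. It is the union of two Sorgenfrey intervals, so all its subspaces are separable and Lindel\"of. A function on $[0,T]$ is \cadlag\ if and only if it extends continuously to $\I$, and the value of the extension at $t-$ is the left limit at $t$. We identify each $y\in\D$ with its extension.

Let $X$ be a topological space and $F:X\tos Y$ closed-valued. Following Brown \cite{bro89}, define the \emph{derived mapping}
\[
F'(p):=\{x\in F(p)\mid\rho(x,F(q))\to0\text{ as }q\to p\}.
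\]
Set $F^{(0)}:=F$ and $F^{(\alpha+1)}:=(F^{(\alpha)})'$, and take intersections at limit ordinals. These mappings are closed-valued and decrease with $\alpha$. They depend monotonically on $F$, commute with restriction to open sets, and are convex-valued if $F$ is. A continuous selection of $F$ is a selection of each of them. The mapping $F$ is inner-semicontinuous (isc), meaning that $F^{-1}(O)$ is open for every open $O$, if and only if $F'=F$.

\begin{lemma}\label{lem:stab}
For every closed-valued $F:\I\tos Y$, there is a countable $\alpha$ such that $F^{(\alpha)}$ is isc.
\end{lemma}
\begin{proof}
For $O\in\OO$, let $Z_\alpha(O)$ be the closure of $\{p\mid F^{(\alpha)}(p)\cap O=\emptyset\}$. Then $x\in F^{(\alpha+1)}(p)$ if and only if $p\notin Z_\alpha(O)$ for every $O\in\OO$ containing $x$. The sets $Z_\alpha(O)$ increase with $\alpha$. Their union over all countable $\alpha$ has a countable dense subset, which lies in one of them. Being closed, that one equals the union. Since $\OO$ is countable, there is a countable $\beta$ with $Z_{\beta+1}(O)=Z_\beta(O)$ for all $O\in\OO$. Hence $F^{(\beta+2)}=F^{(\beta+1)}$.
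\end{proof}

The next lemma is due to Brown \cite{bro89}.

\begin{lemma}\label{lem:brown}
Let $F:X\tos\R^d$ be closed convex-valued. If $F^{(d)}$ has full domain, then it is isc.
\end{lemma}
\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Let $x\in F^{(d)}(p)$ and let $B$ be an open ball around $x$. There is an open $V\ni p$ on which $F^{(d-1)}$ meets $B$. It suffices to show that $F^{(d)}(q)$ meets $\cl B$ for every $q\in V$.

Suppose that this fails at $q$. Choose an affine function $\ell$ that is negative on $\cl B$ and positive on $F^{(d)}(q)$. Since $F^{(d)}(q)\ne\emptyset$, there is an open $W$ with $q\in W\subset V$ on which $F^{(d-1)}$ meets both $\{\ell<0\}$ and $\{\ell>0\}$. Let $H:=\{\ell=0\}$, and let $E$ be the restriction of $F\cap H$ to $W$. We claim that
\[
E^{(j)}=F^{(j)}\cap H\quad\text{on }W\text{ for }j\le d-1.
\]
The inclusion $\subset$ holds for all $j$ by monotonicity, and equality holds for $j=0$. Assume equality for some $j<d-1$, and let $r\in W$ and $v\in F^{(j+1)}(r)\cap H$. Pick $v^\pm\in F^{(j+1)}(r)$ with $\pm\ell(v^\pm)>0$. As $r'\to r$, the points $w,w^\pm$ of $F^{(j)}(r')$ nearest to $v,v^\pm$ converge to $v,v^\pm$. For $r'$ near $r$, one of the segments $[w,w^\pm]$ meets $H$. Since $\ell(w)\to0$ and $\ell(w^\pm)\to\ell(v^\pm)\neq0$, the point of intersection converges to $v$. It lies in $F^{(j)}(r')\cap H=E^{(j)}(r')$, so $v\in E^{(j+1)}(r)$. This proves the claim.

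By the claim and convexity, $E^{(d-1)}$ has full domain on $W$. As $\dim H=d-1$, the induction hypothesis shows that it is isc. Therefore
\[
\emptyset\ne E^{(d-1)}(q)=E^{(d)}(q)\subset F^{(d)}(q)\cap H=\emptyset,
\]
a contradiction.
\end{proof}

Given a closed-valued $\Gamma:[0,T]\tos Y$, define $\hat\Gamma:\I\tos Y$ by $\hat\Gamma(t):=\Gamma_t$ and $\hat\Gamma(t-):=Y$.

\begin{lemma}\label{lem:ident}
If $\Gamma$ is $\tau_r$-isc and satisfies $(A_\alpha)$, then $\hat\Gamma^{(\beta)}(t)=\Gamma_t$ and $\hat\Gamma^{(\beta)}(t-)=\Lambda^\beta_t$ for all $\beta\le\alpha$.
\end{lemma}
\begin{proof}
The identities hold for $\beta=0$ and pass to limit ordinals. If they hold for some $\beta<\alpha$, the form of the neighborhoods in $\I$ gives
\begin{align*}
\hat\Gamma^{(\beta+1)}(t-)&=\Lambda^\beta_t\cap\vec\Gamma_t\cap\liminf_{s\upuparrows t}\Lambda^\beta_s=\Lambda^{\beta+1}_t&&(t>0),\\
\hat\Gamma^{(\beta+1)}(t)&=\Gamma_t\cap\liminf_{s\downdownarrows t}\Gamma_s\cap\liminf_{s\downdownarrows t}\Lambda^\beta_s=\Gamma_t&&(t<T).
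\end{align*}
The last equality uses $(A_\beta)$ and that $\Gamma$ is $\tau_r$-isc. The value at the isolated point $T$ never changes.
\end{proof}

\section{Sufficiency of the conditions}\label{sec:suf}
We first carry out the construction behind Michael's zero-dimensional selection theorem \cite{mic56b} in a way that respects the filtration. The deterministic case is the one where $\Omega$ is a single point. Call $C\subset\Omega\times\I$ \emph{elementary} if every section $C(\omega)$ is clopen and $\{\omega\mid t\in C(\omega)\}\in\F_t$ for every $t\in[0,T]$. We usually suppress $\omega$.

\begin{lemma}\label{lem:sel}
Let $\Gamma$ be a closed-valued process. For each $O\in\OO$, let $G(O)$ be a countable union of elementary sets. Assume that almost surely, for all $O\in\OO$ and $k\ge1$,
\begin{enumerate}
\item[(i)] $G(Y)=\I$;
\item[(ii)] $G(O)\subset\bigcup\{G(O')\mid O'\in\OO_k(O)\}$;
\item[(iii)] $\Gamma_t\cap O\ne\emptyset$ for all $t\in G(O)\cap[0,T]$.
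\end{enumerate}
Then $\Gamma$ has adapted \cadlag\ selections $y^n$, $n\in\N$, such that almost surely, for every $O\in\OO$ and $p\in G(O)$, we have $y^n(p)\in\cl O$ for some $n$.
\end{lemma}
\begin{proof}
On the exceptional null set, which belongs to $\F_0$, we let all $y^n$ be constant. We now work outside it. Choose a sequence of pairs $(O_m,C_m)$, with $O_m\in\OO$ and $C_m$ elementary, such that $G(O)=\bigcup\{C_m\mid O_m=O\}$ for every $O$.

Fix $n$. Let $U^0_p:=O_n$ if $p\in C_n$ and $U^0_p:=Y$ otherwise. For $k\ge1$, let $U^k_p:=O_m$, where $m$ is the least index with
\[
p\in C_m\quad\text{and}\quad O_m\in\OO_k(U^{k-1}_p).
\]
By (i), (ii) and induction, such an index exists and $p\in G(U^k_p)$. Induction also shows that $U^k_t$ is $\F_t$-measurable and that $p\mapsto U^k_p$ is locally constant. Indeed, $U^{k-1}$ and the indicators of the finitely many sets $C_j$, $j\le m$, are constant near $p$.

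Pick a point $x(O)$ in each $O\in\OO$. The processes $p\mapsto x(U^k_p)$ are adapted and continuous on $\I$. The sets $U^k_p$ decrease with $k$ and have diameter at most $2^{-k}$ for $k\ge1$. Hence these processes converge uniformly to an adapted \cadlag\ process $y^n$, and $y^n(p)\in\cl U^k_p$ for all $k\ge0$. By (iii), $\Gamma_t$ meets every $U^k_t$, so $y^n(t)\in\Gamma_t$. Finally, $y^n(p)\in\cl O_n$ for $p\in C_n$.
\end{proof}

Together with Lemma~\ref{lem:stab}, the next result decides whether an arbitrary closed-valued mapping has a \cadlag\ selection.

\begin{proposition}\label{prop:sel}
Let $\Gamma:[0,T]\tos Y$ be closed-valued, and let $\alpha$ be such that $\Phi:=\hat\Gamma^{(\alpha)}$ is isc. Then $\D(\Gamma)\ne\emptyset$ if and only if $\Phi$ has full domain. In this case there are $y^n\in\D(\Gamma)$ with $\Phi(p)=\cl\{y^n(p)\mid n\in\N\}$ for all $p\in\I$.
\end{proposition}
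\begin{proof}
Every $y\in\D(\Gamma)$ is a continuous selection of $\hat\Gamma$, hence of $\Phi$. Conversely, suppose that $\Phi$ has full domain. The sets $G(O):=\Phi^{-1}(O)$ are open, so they are countable unions of clopen sets by the Lindel\"of property. They satisfy (i)--(iii), and Lemma~\ref{lem:sel} gives the required sequence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Necessity is Proposition~\ref{prop:nec}. For sufficiency in (a), take the countable $\alpha$ that Lemma~\ref{lem:stab} provides for $\hat\Gamma$. In (b), take $\alpha=d$. By Lemma~\ref{lem:ident}, $\hat\Gamma^{(\alpha)}$ equals $\Gamma_t$ at $t$ and $\Lambda^\alpha_t$ at $t-$, so it has full domain. It is isc by the choice of $\alpha$ in (a) and by Lemma~\ref{lem:brown} in (b). Proposition~\ref{prop:sel} now gives \eqref{eq:cas}, and with Proposition~\ref{prop:nec} it gives
\[
\Lambda^\alpha_t=\cl\{y^n(t-)\mid n\in\N\}\subset\Lambda_t\subset\Lambda^\alpha_t.\qedhere
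\]
\end{proof}

\section{Adapted selections}\label{sec:adapted}
Stopping times take values in $[0,T]\cup\{\infty\}$, except for those in announcing sequences. We use the following facts from the general theory of processes \cite{dm}.
\begin{itemize}
\item The debut of an optional set is a stopping time. A time whose graph is a predictable set is predictable, and it has an announcing sequence. The jumps of an adapted \cadlag\ process are covered by the graphs of countably many stopping times.
\item (Section theorems.) An optional (predictable) set that is not evanescent contains the graph of a stopping (predictable) time that is finite with positive probability.
\item The optional projection $\xi$ of a bounded measurable \cadlag\ real process $\eta$ is adapted and \cadlag\ \cite[Theorem~VI.47]{dm}. On $\{\tau<\infty\}$, it satisfies $\xi_\tau=E[\eta_\tau|\F_\tau]$ for stopping times $\tau$, and $\xi_{\tau-}=E[\eta_{\tau-}|\F_{\tau-}]$ for predictable $\tau>0$; for the latter, see \cite[Lemma~4]{pp}.
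\end{itemize}
If $\eta\ge0$, it follows that
\begin{equation}\label{eq:zero}
\eta_\tau=0\text{ a.s.\ on }\{\tau<\infty\}\iff\xi_\tau=0\text{ a.s.\ on }\{\tau<\infty\}
\end{equation}
for every stopping time $\tau$. The same holds for $\eta_{\tau-}$ and $\xi_{\tau-}$ when $\tau>0$ is predictable.

\begin{lemma}\label{lem:first}
Let $Z\subset\Omega\times\I$ have closed sections. Assume that $Z^+:=\{(\omega,t)\mid t\in Z(\omega)\}$ is optional and $Z^-:=\{(\omega,t)\mid t-\in Z(\omega)\}$ is predictable. Given a stopping time $\sigma$, let $\pi$ be the first point of $Z$ with $\pi\ge\sigma$, and let $\tau$ be the time with $\pi\in\{\tau-,\tau\}$. Put $\pi=\tau=\infty$ if there is no such point. Then $\tau$ is a stopping time, and the time $\tau'$ that equals $\tau$ on $\{\pi=\tau-\}$ and $\infty$ elsewhere is predictable and positive.
\end{lemma}
\begin{proof}
The time $\tau$ is the debut of the optional set $(Z^+\cap\{t\ge\sigma\})\cup(Z^-\cap\{t>\sigma\})$. The graph of $\tau'$ is the predictable set $Z^-\cap\{\sigma<t\le\tau\}$.
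\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapted}]
Necessity is clear in (a) and follows from Theorem~\ref{thm:det} in (b). For sufficiency, we have in both cases $\D(\Gamma(\omega))\ne\emptyset$ almost surely. Lemma~\ref{lem:meas} in the appendix gives measurable, not necessarily adapted, \cadlag\ selections $z^n$ such that almost surely
\begin{equation}\label{eq:raw}
\cl\{z^n(p)\mid n\ge1\}=\cl\{y(p)\mid y\in\D(\Gamma)\}\quad\text{for all }p\in\I.
\end{equation}
For $O\in\OO$, let $f_O(x):=\min\{1,\rho(x,Y\setminus O)\}$ and
\[
\eta^O:=\sum_{n\ge1}2^{-n}f_O(z^n).
\]
This process is bounded and \cadlag, and $\eta^O_p>0$ if and only if $z^n(p)\in O$ for some $n$. Let $\xi^O\ge0$ be its optional projection, and set
\[
G(O):=\{(\omega,p)\in\Omega\times\I\mid\xi^O_p(\omega)>0\}.
\]

\emph{Step 1: $G(O)$ is a countable union of elementary sets.}
Write $\xi=\xi^O$ and fix $k\ge1$. Let $\tau_0:=0$ and
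\[
\tau_{j+1}:=\inf\{t\in(\tau_j,T]\mid|\xi_t-\xi_{\tau_j}|>1/k\}.
\]
Since $\xi$ is \cadlag, only finitely many of these stopping times are finite on each path. Let $\xi^{[k]}$ equal $\xi_{\tau_j}$ on $[\tau_j,\tau_{j+1})$. This process is adapted, locally constant on $\I$ and within $1/k$ of $\xi$. So the set $\{\xi^{[k]}>1/k\}$ is elementary and lies between $\{\xi>2/k\}$ and $\{\xi>0\}$. The union of these sets over $k$ is $G(O)$.

\emph{Step 2: the hypotheses of Lemma~\ref{lem:sel} hold.}
Since $\eta^Y=1$, we have (i). For (ii), fix $O$ and $k$, and suppose that the optional set
\[
\{(\omega,t)\mid \xi^O_t>0\text{ and }\xi^{O'}_t=0\text{ for all }O'\in\OO_k(O)\}
\]
is not evanescent. It then contains the graph of a stopping time $\tau$ with $P(\tau<\infty)>0$. By \eqref{eq:zero}, almost surely on $\{\tau<\infty\}$ we have $\eta^{O'}_\tau=0$ for all $O'\in\OO_k(O)$. These sets cover $O$, so $\eta^O_\tau=0$ there. By \eqref{eq:zero} again, $\xi^O_\tau=0$ almost surely on $\{\tau<\infty\}$, a contradiction. This gives (ii) at the points $t$. For the points $t-$, repeat the argument with left limits and the predictable section theorem.

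For (iii), let $\tau$ be a stopping time whose graph lies in the optional set $\{\xi^O>0\}\setminus\Gamma^{-1}(O)$. The $z^n$ are selections, so $\eta^O_\tau=0$ almost surely on $\{\tau<\infty\}$. Then \eqref{eq:zero} forces $P(\tau<\infty)=0$, and the set is evanescent.

Lemma~\ref{lem:sel} now yields adapted \cadlag\ selections $y^n$. This proves (a).

\emph{Step 3: density.}
Assume the conditions in (b). By Theorem~\ref{thm:det}, Proposition~\ref{prop:nec} and \eqref{eq:raw}, almost surely, for all $t$ and $O\in\OO$,
\[
\Gamma_t\cap O\ne\emptyset\iff\eta^O_t>0,\qquad
\Lambda_t\cap O\ne\emptyset\iff\eta^O_{t-}>0.
\]
We know that $y^n(t)\in\Gamma_t$ and $y^n(t-)\in\Lambda_t$. By the conclusion of Lemma~\ref{lem:sel}, both \eqref{eq:cas} and \eqref{eq:casleft} will follow once we show that $\{p\mid\eta^O_p>0\}\subset G(O)$ almost surely.

At the points $t$, this says that $\Gamma^{-1}(O)\cap\{\xi^O=0\}$ is evanescent. The set is optional and $\eta^O>0$ on it, so the section theorem and \eqref{eq:zero} give the claim.

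For the points $t-$, fix a rational $q\in[0,T)$ and apply Lemma~\ref{lem:first} with $\sigma=q$ and $Z=\{\xi^O=0\}$. Use \eqref{eq:zero} for the stopping time that equals $\tau$ on $\{\tau<\infty,\ \xi^O_\tau=0\}$ and $\infty$ elsewhere, and use its predictable version for $\tau'$. Together they give $\eta^O_\pi=0$ almost surely on $\{\tau<\infty\}$. Outside one null set, this holds for all rational $q$. If now $\eta^O_{t-}>0$, then $\eta^O$ is positive on $\langle q,t-\rangle$ for some rational $q<t$. The corresponding $\pi$ cannot lie in this interval, so $\xi^O_{t-}>0$.
\end{proof}

\section{Points of continuity under convexity}\label{sec:jumps}
To control the jumps, we replace clopen partitions by adapted partitions of unity.

\begin{proof}[Proof of Theorem~\ref{thm:jumps}]
Suppose that \eqref{eq:cas} holds and all $y^n$ are continuous at $t$. Then $\Gamma_t\subset\Lambda_t$ by Proposition~\ref{prop:nec}. This proves the last statement.

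Take the processes $y^n$ of Theorem~\ref{thm:adapted}(b). After redefining $\Gamma$ as $\{0\}$ and $y^n$ as $0$ on a null set, we may assume that \eqref{eq:cas} and \eqref{eq:casleft} hold for every $\omega$. Then $\Lambda$ is predictable. The sets $J_0$ and $J_1$ can be expressed through the sets $\Gamma^{-1}(O)$ and $\Lambda^{-1}(O)$, $O\in\OO$. So they are optional, and they are predictable if $\Gamma$ is. Some $y^n$ jumps at each point of $J_1\supset J_0$. Hence each of the two sets is a countable union of graphs of stopping times.

Let $J:=J_0$ if $\Gamma$ is predictable and $J:=J_1$ otherwise. Define $\Phi$ on $\Omega\times\I$ by
\[
\Phi(t):=\Gamma_t,\qquad
\Phi(t-):=\begin{cases}\Lambda_t&\text{if }t\in J,\\ \Gamma_t&\text{if }t\notin J.\end{cases}
\]
In both cases $\Phi$ has nonempty closed convex values, $t\mapsto\Phi(t-)$ is predictable, and $\Phi(t-)\subset\Lambda_t$. The paths of $\Phi$ are isc. Indeed, if $\Phi(p)$ meets an open set $O$, then some $y^n$ stays in $O$ near $p$. So both $\Gamma_s$ and $\Lambda_s$ meet $O$ for all $s$ in an interval $(t,t+\delta)$ if $p=t<T$, and in an interval $(t-\delta,t)$ if $p=t-$.

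Call a process \emph{admissible} if it is adapted, \cadlag\ and continuous outside $J$.

\emph{Step 1: for every open $O$, there is an admissible process $\psi$ with values in $[0,1]$ such that $\{p\mid\psi_p>0\}=\Phi^{-1}(O)$ almost surely.}
Let $Z$ be the complement of $\Phi^{-1}(O)$. For a stopping time $\sigma$, let $\pi,\tau,\tau'$ be as in Lemma~\ref{lem:first}. There is a continuous adapted process $\zeta$ with values in $[0,1]$ that is positive exactly before $\tau'$, as observed by \'Emery \cite{eme}. To construct it, let $(\sigma_j)$ announce $\tau'$, choose $\epsilon_j>0$ with $P(\tau'-\sigma_j<\epsilon_j)\le2^{-j}$, and put
\[
\zeta_t:=\Big(1+\sum_j\min\{1,(t-\sigma_j)^+/\epsilon_j\}\Big)^{-1}.
\]
The sum is locally finite before $\tau'$. By the Borel--Cantelli lemma, it increases to $\infty$ as $t\uparrow\tau'$, almost surely on $\{\tau'<\infty\}$.

We use two countable families of times $\sigma$. The first consists of the rational constants in $(0,T)$, and for these we put $a_t:=\min\{1,(t-\sigma)^+\}$. The second consists of $0$ and of stopping times whose graphs have union $J$, and for these we put $a:=1$. Define
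\[
\psi^\sigma_t:=a_t\,\zeta_t\,1_{\{\sigma\le t<\tau\}}.
\]
This process can jump at $\sigma$ only if $\sigma\in J$. It can jump at $\tau>\sigma$ only if $\pi=\tau$. In that case $\Phi(\tau-)$ meets $O$ while $\Phi(\tau)$ does not, so $\tau\in J$. Thus $\psi^\sigma$ is admissible.

For $p\in\{t-,t\}$, we have $\psi^\sigma_p>0$ if and only if $\sigma\le p<\pi$ and $a_t>0$. In particular, $\psi^\sigma$ vanishes on $Z$. Conversely, let $p\notin Z$. If $t>0$ and $t-\notin Z$, then $\langle\sigma,p\rangle$ misses $Z$ for some rational $\sigma\in(0,t)$. Otherwise $p=t$ and $t\in J\cup\{0\}$, so $t=\sigma$ for some $\sigma$ in the second family. In either case $\psi^\sigma_p>0$. So we may take for $\psi$ a sum of all the $\psi^\sigma$ with positive weights adding up to one.

\emph{Step 2: Michael's iteration \cite{mic56}.}
Let $(x_i)_{i\ge1}$ be dense in $Y$, let $c_i:=2^{-i}/(1+\|x_i\|)$, and let $\psi^{i,\epsilon}$ be the process of Step~1 for the open ball with center $x_i$ and radius $\epsilon$. Call an admissible process $g$ an \emph{$\epsilon$-selection} if almost surely $\rho(g(p),\Phi(p))\le\epsilon$ for all $p\in\I$. By convexity,
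\[
g^\epsilon:=\frac{\sum_ic_i\psi^{i,\epsilon}x_i}{\sum_ic_i\psi^{i,\epsilon}}
\]
is an $\epsilon$-selection; both series converge uniformly and the denominator is positive on $\I$. Given any $\epsilon$-selection $g$, set
\[
w_i:=c_i\,\psi^{i,\epsilon/2}\,(2\epsilon-\|x_i-g\|)^+,\qquad \tilde g:=\frac{\sum_iw_ix_i}{\sum_iw_i}.
\]
For each $p$, there are $v\in\Phi(p)$ and $i$ with $\|v-g(p)\|<3\epsilon/2$ and $\|x_i-v\|<\epsilon/2$. Hence the denominator is positive on $\I$. By convexity, $\tilde g$ is an $\epsilon/2$-selection and $\|\tilde g-g\|\le2\epsilon$. Iterating and taking the uniform limit, we find an admissible selection of $\Gamma$ within $4\epsilon$ of $g$.

Apply this to the countably many $\epsilon$-selections
\[
\theta x_i+(1-\theta)g^\epsilon,\qquad\theta:=\min\{1,k\psi^{i,\epsilon}\},
\]
where $i$, $k$ and $1/\epsilon$ are positive integers. Given $v\in\Gamma_t$, choose $i$ with $\|x_i-v\|<\epsilon$. Then $\theta_t=1$ for large $k$, and the resulting selection is within $5\epsilon$ of $v$ at $t$. This gives \eqref{eq:cas}.
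\end{proof}

\section{Examples}\label{sec:ex}
We first show that the number of iterations in Theorem~\ref{thm:det} cannot be reduced. Long sequences of derived mappings on other domains go back to Brown \cite{bro89,bro97}.

\begin{proposition}\label{prop:sharp}
In each of the following cases, there is a $\tau_r$-isc mapping with full domain that satisfies $(A_\alpha)$ and has no \cadlag\ selection:
\begin{enumerate}
\item[(a)] $\alpha$ is any countable ordinal, and the values are finite subsets of $\R$;
\item[(b)] $\alpha$ is any countable ordinal, and the values are compact convex subsets of $\ell^2$;
\item[(c)] $\alpha=d-1$, and the values are compact convex subsets of $\R^d$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $\Lambda^\beta[\Theta]$ for the iterated left limits of a mapping $\Theta$. By induction on $\beta$,
\begin{equation}\label{eq:mono}
\Theta\subset\Gamma\text{ on }[a,b)\quad\Longrightarrow\quad\Lambda^\beta[\Theta]\subset\Lambda^\beta[\Gamma]\text{ on }(a,b].
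\end{equation}
All mappings below will be bounded, equal to $\{0\}$ at $T$, and constant on an interval $[t,t+\delta)$ for each $t<T$. Such a mapping is $\tau_r$-isc and, by \eqref{eq:mono}, satisfies the inclusion in $(A_\alpha)$. It remains to arrange that $\Lambda^\alpha$ has full domain and $\D(\Gamma)=\emptyset$. We do so by induction on $\alpha$. For $\alpha=0$, let $\Gamma=\{(-1)^n\}\subset\R$ on $B_n$.

Let $\alpha>0$. Choose ordinals $\alpha_n<\alpha$ such that, for each $\beta<\alpha$, we have $\alpha_n\ge\beta$ for all large $n$. Take the example for $\alpha_n$, move it from $[0,T)$ to $B_n$ by an affine change of time, and scale it into the ball of radius $2^{-n}$ around $0$. Call the result $\Theta^n$. In case (a), let $e:=1$. In cases (b) and (c), add one dimension to the space containing the $\Theta^n$, and let $e$ be a unit vector orthogonal to that space. Put $e_n:=(-1)^ne$ and
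\[
\Gamma_t:=\{-e_n\}\cup(e_n+\Theta^n_t)\quad\text{for }t\in B_n,
\]
taking the convex hull in cases (b) and (c). The convex example lies in $\R^{\alpha+1}$ when $\alpha$ is finite, and in $\R\times\ell^2\cong\ell^2$ in general.

By \eqref{eq:mono}, for $s\in(t_n,t_{n+1}]$ and every $\beta$,
\[
\Lambda^\beta_s[\Gamma]\supset\{-e_n\}\cup(e_n+\Lambda^\beta_s[\Theta^n]).
\]
In particular, $\Lambda^\alpha_s[\Gamma]\ne\emptyset$ for $s<T$. For odd $n$ we have $-e_n=e$. For even $n$ we have $e_n=e$, and $\Lambda^\beta_s[\Theta^n]$ contains a point of norm at most $2^{-n}$ when $\beta\le\alpha_n$. Hence, for each $\beta<\alpha$, both $\rho(e,\Gamma_s)$ and $\rho(e,\Lambda^\beta_s[\Gamma])$ tend to zero as $s\upuparrows T$. So $e\in\Lambda^{\beta+1}_T[\Gamma]$ for all $\beta<\alpha$, and therefore $e\in\Lambda^\alpha_T[\Gamma]$.

Suppose that $y\in\D(\Gamma)$. We show that $\inf_{B_n}\|y+e_n\|=0$ for every $n$, which contradicts the existence of $y(T-)$. Recall that $\Theta^n$ has no \cadlag\ selection on $B_n$ with a left limit at $t_{n+1}$. In case (a), $y-e_n$ is therefore not a selection of $\Theta^n$, so $y=-e_n$ somewhere on $B_n$. In the convex cases, we can write
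\[
y=-e_n+\lambda\,(2e_n+\theta)\quad\text{on }B_n,
\]
with $\lambda(t)\in[0,1]$ and $\theta(t)\in\Theta^n_t$. By orthogonality, $\lambda$ and $\lambda\theta$ are \cadlag\ with left limits at $t_{n+1}$. If $\inf\lambda>0$, the same would hold for $\theta$. Hence $\inf\lambda=0$.
\end{proof}

The next example shows that Theorem~\ref{thm:adapted} cannot be proved by a nonanticipative rule that works on every path.

\begin{example}\label{ex:causal}
Let $\Omega$ be the set of pairs of sequences $(a_n),(b_n)$ in $[0,1/3]$ of which at least one converges. Let $\Gamma=\{a_n,1+b_n\}$ on $B_n$ and $\Gamma_T=\{0\}$. Every path satisfies \eqref{eq:rep}: follow a convergent branch and modify it on one block.

Suppose that a rule assigns to every $\omega$ a \cadlag\ selection $y$, with $y(t_n)$ depending only on $(a_j,b_j)_{j\le n}$. We build an $\omega$ in stages $k=1,2,\dots$. At an odd stage, append terms with $b_n=0$ and with $a_n$ alternating between $0$ and $1/(3k)$, until the rule chooses $1+b_n$ at one of the new indices. This must happen. Otherwise we would obtain a point of $\Omega$ at which $y(t_n)$ diverges. At an even stage, do the same with the two branches interchanged. Both resulting sequences tend to zero, so they define a point of $\Omega$. At this point the rule changes branch infinitely often, and $y(T-)$ does not exist.
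\end{example}

Finally, predictability cannot be dropped from the statement on $J_0$ in Theorem~\ref{thm:jumps}.

\begin{example}
Let $\F_t$ be trivial for $t<T$, and let $\chi$ be an $\F_T$-measurable fair coin with values $0$ and $1$. Put $\Gamma_t=[0,1]$ for $t<T$ and $\Gamma_T=\{\chi\}$. Then $\Lambda=[0,1]$ and $J_0=\emptyset$. An adapted \cadlag\ selection has a deterministic left limit at $T$, so it jumps there with positive probability.
\end{example}

\section{An application to integral functionals}\label{sec:app}
Interchange rules for convex integrands on $\R^d$ are proved in \cite{pt} for \cadlag\ functions and in \cite[Theorem~9]{ptb} for adapted \cadlag\ processes. Theorem~\ref{thm:adapted} gives a rule in which neither the integrand nor the constraint is convex. Let $\mu$ be a finite measure on the optional $\sigma$-algebra of $\Omega\times[0,T]$ that vanishes on evanescent sets. Let $h:\Omega\times[0,T]\times Y\to\R$ be bounded and measurable for the product of the optional and Borel $\sigma$-algebras.

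\begin{theorem}
Let $\Gamma$ be an optional closed-valued process satisfying the conditions in Theorem~\ref{thm:adapted}(b). Assume that the restriction of $h(\omega,t,\cdot)$ to $\Gamma_t(\omega)$ is upper semicontinuous for all $(\omega,t)$. Then
\[
\inf_y\int h(\omega,t,y(t))\,d\mu=\int\inf_{x\in\Gamma_t(\omega)}h(\omega,t,x)\,d\mu,
\]
where $y$ ranges over the adapted \cadlag\ selections of $\Gamma$.
\end{theorem}
\begin{proof}
The inequality $\ge$ is clear. Take $y^n$ from Theorem~\ref{thm:adapted}(b). By upper semicontinuity, the integrand on the right equals $\inf_nh(y^n)$ outside an evanescent set. By bounded convergence, it suffices to bound the left side by $\int\min_{n\le N}h(y^n)\,d\mu$ for each $N$.

Choose an optional partition $(S_n)_{n\le N}$ such that $h(y^n)$ attains this minimum on $S_n$. The sets with adapted \cadlag\ indicators form an algebra that generates the optional $\sigma$-algebra. So for each $\epsilon>0$, this algebra contains a partition $(C_n)_{n\le N}$ with $\sum_n\mu(S_n\triangle C_n)<\epsilon$. The process that equals $y^n$ on $C_n$ is an adapted \cadlag\ selection. Its integral exceeds $\int\min_{n\le N}h(y^n)\,d\mu$ by at most $2\epsilon\sup|h|$.
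\end{proof}

\section{Appendix}
We use the projection and measurable selection theorems \cite[Theorems~III.22 and~III.23]{cv}. They state that if $S$ is Polish and $M\in\F\otimes\mathcal B(S)$, then the projection of $M$ to $\Omega$ belongs to the complete $\sigma$-algebra $\F$, and on this projection there is a measurable function whose graph lies in $M$. With the Skorokhod topology, $\D$ is Polish and the evaluations are Borel. By one-sided continuity, $(t,y)\mapsto y(t)$ and $(t,y)\mapsto y(t-)$ are then jointly Borel. The first half of the following proof adapts that of \cite[Theorem~7]{ptb}, which treats convex values in $\R^d$.

\begin{lemma}\label{lem:meas}
Let $\Gamma$ be a closed-valued process with $\Gamma^{-1}(O)\in\F\otimes\mathcal B([0,T])$ for all open $O$. Assume that $\D(\Gamma(\omega))\ne\emptyset$ almost surely. Then there are measurable maps $z^n:\Omega\to\D$ that are selections of $\Gamma$ and satisfy \eqref{eq:raw} almost surely.
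\end{lemma}
\begin{proof}
Let $Q$ consist of $T$ and the rationals in $[0,T]$. Below, $q<r$ range over $Q$.

We first show that $M:=\{(\omega,y)\mid y\in\D(\Gamma(\omega))\}$ belongs to $\F\otimes\mathcal B(\D)$. Fix $O\in\OO$, and let $A$ be the complement of $\Gamma^{-1}(O)$. The set $\Omega_{q,r}:=\{\omega\mid A(\omega)\cap[q,r]\ne\emptyset\}$ is measurable, and on it there is a measurable selection $\theta_{q,r}$ of $A(\omega)\cap[q,r]$. By the projection theorem, $\sup(A(\omega)\cap[q,r])$ is measurable. So we may let $\theta_{q,r}$ equal this supremum wherever it is attained. Every point of $A(\omega)$ is then one of the $\theta_{q,r}(\omega)$ or a limit of them from the right. As $Y\setminus O$ is closed, a function $y\in\D$ avoids $O$ on $A(\omega)$ if and only if
\[
y(\theta_{q,r}(\omega))\notin O\quad\text{whenever }\omega\in\Omega_{q,r}.
\]
This is a measurable condition on $(\omega,y)$. Since $\Gamma$ is closed-valued, $M$ is the set where it holds for all $O\in\OO$.

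Consequently, for each $E\in\F\otimes\mathcal B(\D)$ there is a measurable \cadlag\ selection $z^E$ of $\Gamma$ such that $z^E(\omega)\in E(\omega)$ whenever $E(\omega)$ meets $\D(\Gamma(\omega))$. For $O\in\OO$, the set
\[
E_{q,r,O}:=\{y\in\D\mid y(\langle q,r\rangle)\subset O\}
=\Big\{y\in\D\ \Big|\ \inf_{t\in Q\cap[q,r]}\rho(y(t),Y\setminus O)>0\Big\}
\]
is Borel. By the projection theorem,
\[
a_{r,O}:=\inf\{q\mid E_{q,r,O}\cap\D(\Gamma)\ne\emptyset\},\qquad
b_{q,O}:=\sup\{r\mid E_{q,r,O}\cap\D(\Gamma)\ne\emptyset\}
\]
are random variables; we give them the value $T$ when the set in question is empty. Let $(z^n)$ enumerate the selections $z^E$ for the countably many sets $E$ of the four forms
\[
\Omega\times E_{q,r,O},\qquad\{y(a_{r,O})\in O\},\qquad\{y(b_{q,O}-)\in O\},\qquad\{y(T)\in O\}.
\]

Fix $\omega$, and let $y\in\D(\Gamma(\omega))$, $p\in\I$ and $O\in\OO$ satisfy $y(p)\in O$. We must find $n$ with $z^n(p)\in O$. If $p=T$, a set of the fourth form provides it. If $p=t<T$, there is $r>t$ such that $y\in E_{q,r,O}$ for all $q\in Q\cap(t,r)$. Hence $a_{r,O}\le t$. If equality holds, we use a set of the second form. Otherwise $E_{q,r,O}$ meets $\D(\Gamma(\omega))$ for some $q<t$, and we use a set of the first form. If $p=t-$, then in the same way $b_{q,O}\ge t$ for some $q<t$. We use a set of the third form if equality holds, and one of the first form otherwise.
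\end{proof}

\end{document}
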